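\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Beyond Tabular Policies: When Entropy Regularization Prevents the Collapse of Stochastic Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy regularization is meant to keep action probabilities from vanishing. Its restoring force, however, is exponentially small in the logits, and it has been unclear whether it withstands sampling noise. We show that the answer depends on the policy parameterization. For log-linear policies with arbitrary features in any finite Markov decision process, unprojected policy gradient (PG) with small steps does not collapse, even with one sample per update and no realizability. For smooth nonlinear parameterizations with a well-conditioned Jacobian, we find a sharp threshold. With step sizes $\eta_t$ and batch sizes $B_t$, stochastic PG converges almost surely to the optimal policy from every initial point if $(\eta_t/B_t)\sum_{k\le t}\eta_k\to0$, and it can collapse if this quantity stays bounded away from zero. In particular, we give an arbitrarily small smooth perturbation of the tabular soft-max on which exact PG converges globally, while stochastic PG with any small constant step size and any fixed batch size collapses onto a wrong action with probability one, even when started at the optimum.
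\end{abstract}

\begin{IEEEkeywords}
Policy gradient, entropy regularization, function approximation, stability of stochastic approximation
\end{IEEEkeywords}

\section{Introduction}
Policy gradient (PG) methods are often run with an entropy bonus \cite{williams,haarnoja}, whose purpose is to stop the agent from abandoning actions too early. We say that a run \emph{collapses} if its smallest action probability tends to zero. The optimal regularized policy has full support, so a collapsing run does not converge to it. For tabular soft-max policies and exact gradients, collapse does not occur \cite{mei}.

With sampled gradients the matter is less clear, because the regularized objective is not coercive: it becomes flat as the logits grow. Ding, Zhang, Lee and Lavaei \cite{ding} identified this as the main obstacle to a convergence theory. They constructed an unbiased gradient estimator and proved that the gradient tends to zero along the iterates, a conclusion that extends to general smooth parameterizations. They also pointed out that the iterates might still escape to infinity, and suggested that noise could overwhelm the gradient in the flat region \cite[Section IV]{ding}. Their tabular convergence theorem avoids this danger through an initial phase with very large batches. This leaves a basic question: does entropy regularization prevent the collapse of stochastic PG, and how much noise can it tolerate?

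We answer this question for policies with shared parameters. Our contributions are the following.
\begin{itemize}
\item For \emph{every} log-linear policy class, stochastic PG with small steps does not collapse (Theorem~\ref{thm:linear}). No projection, batching, realizability or condition on the features is needed. Under realizability, we also obtain global convergence and a sample complexity of $\widetilde{\mathcal O}(1/\epsilon)$.
\item For \emph{every} smooth nonlinear parameterization with a well-conditioned Jacobian, stochastic PG converges almost surely to the optimal policy, from any initial point, when $(\eta_t/B_t)\sum_{k\le t}\eta_k\to0$ (Theorem~\ref{thm:regular}).
\item This threshold is sharp (Theorem~\ref{thm:collapse}). Above it, the noise from states that are already learned can drive the policy at another state to a wrong deterministic action. Thus the failure suggested in \cite{ding} does not occur for tabular policies, but does occur for an arbitrarily small smooth perturbation of them.
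\end{itemize}

\subsection{Related work}
In the tabular setting, \cite{ding} obtains a sample complexity of $\widetilde{\mathcal O}(1/\epsilon^2)$. Labbi et al.\ \cite{labbi} remove the large batches by projecting onto a region where the probabilities are bounded below. For unregularized tabular bandits, Mei et al.\ \cite{meibandit} exploit the decay of the noise near deterministic policies. With shared parameters, one state can be nearly deterministic while the others still produce noise of constant order. For log-linear policies, Chen, \v{S}i\v{s}ka and Szpruch \cite{chen} prove global convergence on general spaces with exact gradients, under realizability and conditions on the features. Huang et al.\ \cite[Appendix B.2]{huang} analyze exact KL-regularized PG for such policies. Our stability result is for sampled gradients and allows arbitrary misspecification.

Several ideas in the proofs have earlier sources. The geometry behind Theorem~\ref{thm:linear} is that of the classical boundedness theorems for the perceptron and for successive projections onto finitely many affine subspaces \cite{block,meshulam}. We also use the window argument of stochastic approximation \cite{benaim}, subgeometric drift conditions \cite{douc} and perturbed test functions \cite{kushner}. It is known that noise moves stochastic gradient iterates along a manifold of minimizers \cite{katz,blanc,liwang}, and Li, Wang and Arora \cite{liwang} show with a designed noise covariance that this motion can be a rotation. Our counterexample obtains a persistent drift from the PG estimator's own noise, by the mechanism of the Brownian gyrator \cite{gyrator}, and sets it against the entropy term.

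\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $\EE_t$ for expectation given the history up to the iterate $\theta_t$. A prime on an iterate denotes its value after one update. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem and the parameterization.

\section{Preliminaries}
\textbf{Regularized values.} Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S,\cA$, rewards $r(s,a)\in[0,\bar r]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. As in \cite{mei,ding}, the initial distribution $\rho$ has full support. For $\lambda>0$, let
\begin{align*}
V^\pi(s)&=\EE\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)-\lambda\log\pi(a_k|s_k)\big)\,\Big|\,s_0=s\Big],\\
Q^\pi(s,a)&=r(s,a)+\gamma\EE[V^\pi(s_1)\mid s_0=s,\ a_0=a],\\
A^\pi(s,a)&=Q^\pi(s,a)-\lambda\log\pi(a|s)-V^\pi(s).
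\end{align*}
The normalized discounted state visitation distribution is denoted by $d^\pi$, and $d^\pi\ge\rho/H$. The functions $V^\pi,Q^\pi,d^\pi$ are continuous in $\pi$ on the closed set of all policies. The soft Bellman operator, which maps $V^\pi$ to $\lambda\log\sum_a e^{Q^\pi(\cdot,a)/\lambda}$, is a $\gamma$-contraction. Its fixed point is the value of the unique optimal policy $\pi^*$.

\textbf{Parameterizations.} Let $\pi_\theta(a|s)\propto\exp z_\theta(s,a)$ with $\theta\in\RR^d$. The objective is $V(\theta)=\sum_s\rho(s)V^{\pi_\theta}(s)$, and $D(\theta)$ is its gap to the value of $\pi^*$. Fix one reference action at each state. The \emph{logit gaps} are the differences between the other logits and the reference logit. Let $J(\theta)$ be their Jacobian, and let $\sigma(\theta)^2$ be the smallest eigenvalue of $J(\theta)J(\theta)^\top$. We call the parameterization
\begin{itemize}
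\item \emph{smooth} if $z_\theta$ has bounded continuous derivatives of orders one, two and three;
\item \emph{regular} if it is smooth and $\inf_\theta\sigma(\theta)>0$;
\item \emph{log-linear} if $z_\theta(s,a)=\inner{\theta}{\phi(s,a)}$ for some features $\phi$.
\end{itemize}
Changing the reference actions changes $\sigma$ by at most a constant factor. Log-linear parameterizations are smooth but need not be regular. The tabular soft-max is both regular and log-linear.

\textbf{Gradients.} As a function of the logits, the objective has a bounded Lipschitz gradient given by
\begin{equation}\label{eq:grad}
\partial V/\partial z(s,a)=H\,d^\pi(s)\,\pi(a|s)\,A^\pi(s,a);
\end{equation}
see \cite[Lemmas 7, 10 and 14]{mei}. Hence, for a smooth parameterization, $\nabla V(\theta)$ is bounded and $L$-Lipschitz for some $L$.

\section{Stochastic PG with entropy regularization}
\subsection{Review: The unbiased estimator}
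We use the estimator of \cite{ding}. Draw $s\sim d^{\pi_\theta}$ and $a\sim\pi_\theta(\cdot|s)$. Draw an independent horizon $n$ with $\PP(n\ge k)=\gamma^{k/2}$, follow $\pi_\theta$ from $(s,a)$ for $n$ steps, and set
\begin{align*}
\hat Q&=r(s,a)+\sum_{k=1}^n\gamma^{k/2}\big(r(s_k,a_k)-\lambda\log\pi_\theta(a_k|s_k)\big),\\
G&=\hat Q-\lambda\log\pi_\theta(a|s),\qquad g=HG\,\nabla\log\pi_\theta(a|s).
\end{align*}
Then $\hat Q\ge0$ and $\EE[\hat Q\mid s,a]=Q^{\pi_\theta}(s,a)$, so $\EE g=\nabla V(\theta)$.

\subsection{The algorithm and its noise}
Let $\hat g_t$ be the mean of $B_t\ge1$ independent copies of $g$ at $\theta_t$. We study
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\eta_t\hat g_t ,
\end{equation}
and write $\pi_t=\pi_{\theta_t}$ and $e_t=\hat g_t-\nabla V(\theta_t)$. Define the noise level, the elapsed time and the accumulated noise by
\[
\tau_t=\frac{\eta_t}{B_t},\qquad T_t=\sum_{k\le t}\eta_k,\qquad S_t=\sum_{k\le t}\eta_k\tau_k .
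\]
Throughout, $\theta_1$ and the schedule are deterministic, the steps are positive and bounded, and $T_t\to\infty$. Exact PG is the case $B_t=\infty$.

\begin{lemma}\label{lem:moments}
There is $\alpha>0$ such that $\EE[e^{\alpha\hat Q}\mid s,a]\le C$ and $\EE[e^{\alpha G}\mid s]\le C$ for every policy. For a smooth parameterization, $k\ge2$, a unit vector $v$ and $|\xi|\le cB_t$,
\[
\EE_te^{c\norm{e_t}}\le C,\qquad \EE_t\norm{e_t}^k\le C_kB_t^{-k/2},\qquad \EE_te^{\xi\inner{v}{e_t}}\le e^{C\xi^2/B_t}.
\]
\end{lemma}

Lemmas~\ref{lem:moments}--\ref{lem:tail} are proved in the appendix.

\section{Tools for a non-coercive landscape}
The first tool gives asymptotic stationarity without assuming bounded iterates or square-summable steps.

\begin{lemma}\label{lem:stationary}
Let the parameterization be smooth, $\limsup\eta_t<1/(4L)$ and $\tau_t\log T_t\to0$. Let $\mathcal Z$ be the set of limit points of $V(\theta_t)$ along subsequences on which $\nabla V(\theta_t)\to0$. Almost surely on the event that $\mathcal Z$ is finite, $\nabla V(\theta_t)\to0$ and $\theta_{t+1}-\theta_t\to0$.
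\end{lemma}

The second turns a weak restoring force into a tail bound that is uniform in time.

\begin{lemma}\label{lem:tail}
Let $\kappa\ge2$, $a,b>0$ and $a\eta_t\le1$. Suppose that an adapted process $U_t\ge0$ with deterministic $U_1$ satisfies
$\EE_tU_{t+1}\le U_t-a\kappa\eta_tU_t^{1-1/\kappa}+b\eta_t$.
Then, for all $t$ and all $x\ge1$,
\[
\PP(U_t\ge x^\kappa)\le(U_1+2^\kappa b/a)\,x^{1-\kappa}.
\]
\end{lemma}

The third is the H\'ajek--R\'enyi--Chow inequality \cite{chow}. If $M_t$ is a martingale with $M_0=0$ and $\EE(M_t-M_{t-1})^2\le K\eta_t\tau_t$, then for all $u,c>0$,
\begin{equation}\label{eq:chow}
\PP\big(\exists t:\ |M_t|\ge u+cS_t\big)\le\sum_t\frac{\EE(M_t-M_{t-1})^2}{(u+cS_t)^2}\le\frac{K}{cu}.
\end{equation}
In particular, $M_t=\mathcal O(1+S_t)$ almost surely.

\section{Main results}
For a log-linear class, let $\cV=\{\phi(s,a)-\phi(s,b):s\in\mathcal S,\ a,b\in\cA\}$. The component of $\theta$ orthogonal to $\cV$ never moves and does not affect the policy. After discarding it and rescaling, we may assume that $\cV$ spans $\RR^d$ and lies in the unit ball. Then $\pi_\theta(a|s)\ge e^{-\norm\theta}/|\cA|$. The following condition, which holds for tabular policies and in linear MDPs, is used only in part (c) below.

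\begin{assumption}[Realizability]\label{ass:real}
For every $\theta$ there is $w_\theta$ such that $Q^{\pi_\theta}(s,a)-\inner{w_\theta}{\phi(s,a)}$ does not depend on $a$.
\end{assumption}

\begin{theorem}\label{thm:linear}
Consider any MDP, any log-linear class, any $\theta_1$ and any batch sizes $B_t\ge1$.
\begin{enumerate}
\item[(a)] For every $k\ge1$ there is $\eta_0>0$, independent of $\theta_1$, such that $\sup_t\eta_t\le\eta_0$ implies
\[
\sup_t\ \EE\Big[\big(\min_{s,a}\pi_t(a|s)\big)^{-k}\Big]<\infty .
\]
In particular, collapse has probability zero.
\item[(b)] There is $R$, independent of $\theta_1$ and of the schedule, such that if $\eta_t\log t\to0$, then almost surely $\limsup\norm{\theta_t}\le2R+1$ and every limit point of $\theta_t$ is stationary.
\item[(c)] Under Assumption~\ref{ass:real}, $\pi_t\to\pi^*$ almost surely for the schedules in (b). Moreover, $n$ single-sample updates with a suitable constant step size give $\EE D(\theta_{n+1})=\mathcal O(\log n/n)$.
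\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:regular}
Consider any MDP, any smooth parameterization and any $\theta_1$. Suppose that $\limsup\eta_t<1/(4L)$ and
\[
\tau_tT_t\to0 .
\]
Then almost surely either $\liminf\sigma(\theta_t)=0$ or $\pi_t\to\pi^*$. In particular, $\pi_t\to\pi^*$ almost surely for every regular parameterization.
\end{theorem}

To show that the condition is sharp, take three absorbing states, two actions and a uniform $\rho$. For $\bar r>0$, let
\[
r(1,\cdot)=\bar r,\qquad r(2,\cdot)=0,\qquad r(3,1)=0,\qquad r(3,2)=\bar r .
\]
Write $\theta=(x,y)\in\RR^2\times\RR$. Fix a smooth function $\chi$ that equals $1$ for $\norm x\le1/2$ and $0$ for $\norm x\ge1$. For $\varepsilon>0$ and $\beta\ge1$, put $z_\theta(s,2)=0$ and $z_\theta(s,1)=z_s$, where
\begin{equation}\label{eq:example}
z_1=x_1+\varepsilon\chi(x)\,x_2\sin y,\qquad z_2=x_2+\varepsilon\chi(x)\,x_1\cos y,\qquad z_3=\beta y .
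\end{equation}
The Jacobian is $\operatorname{diag}(1,1,\beta)+\mathcal O(\varepsilon)$, so the parameterization is regular for small $\varepsilon$. For $\beta=1$ and $\varepsilon=0$ it is the tabular soft-max, written in logit gaps. We denote the iterates by $\theta_t=(x(t),y(t))$.

\begin{theorem}\label{thm:collapse}
Fix any $\gamma,\lambda,\bar r$ and any sufficiently small $\varepsilon>0$. There are $\eta_0,c_0>0$, independent of $\beta$, such that the following hold for \eqref{eq:example} whenever $\sup_t\eta_t\le\eta_0$.
\begin{enumerate}
\item[(a)] Suppose that $\liminf\tau_tT_t>16/(\beta c_0)$. For every $\delta>0$, every $x(1)$ and all sufficiently large $y(1)$, with probability at least $1-\delta$,
\[
\pi_t(2|3)\le\exp\big(-\beta(y(1)+c_0S_{t-1})/2\big)\qquad\text{for all }t,
\]
and the right side tends to zero. If $\beta=1$, $\eta_t=\eta$ and $B_t=B$, it suffices that $y(1)\ge4\log(B/\eta)+C$, where $C$ depends on $\delta$ and $x(1)$ but not on $\eta$ or $B$.
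\item[(b)] Suppose that $\eta_t=\eta$ and $B_t=B<\infty$. From every initial point, almost surely, $\pi_t(2|3)\to0$ exponentially fast. Hence $\liminf D(\theta_t)\ge H\bar r/3$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}
Since $\beta$ is free, every schedule with small steps and $\liminf\tau_tT_t>0$ fails on some regular parameterization. The failure is due to noise alone, because Theorem~\ref{thm:regular} covers exact PG on the same instance.

For $\eta_t\propto t^{-a}$ and $B_t=\lceil t^b\rceil$, with $0\le a\le1$ and $b\ge0$, the safe side of the threshold is exactly $2a+b>1$. Thus the common choice $\eta_t\propto t^{-1/2}$ with a fixed batch is unsafe, and a constant step requires superlinear batch growth. The threshold is not the Robbins--Monro condition: for $B_t=1$ and $\eta_t\sim(t\log t)^{-1/2}$ we have $\sum_t\eta_t^2=\infty$ but $\tau_tT_t\to0$.

These results also clarify the large first-phase batches of \cite{ding}. Log-linear policies do not need them. For nonlinear policies, Theorem~\ref{thm:collapse}(a) shows that $B/\eta$ may have to be exponential in the initial logit gap for a neglected action to be recovered at all.

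We do not claim polynomial constants in Theorem~\ref{thm:linear}: our radius $R$ is exponential in $d$. Theorem~\ref{thm:regular} is asymptotic. Theorem~\ref{thm:collapse} concerns a constructed parameterization, and part (b) does not bound the time at which the collapse begins.

\begin{remark}
The first alternative in Theorem~\ref{thm:regular} cannot be dropped. Take two absorbing states, two actions, zero rewards and logit gaps $(1+\theta^2)^{-1/2}$ and $\theta$, with $\theta\in\RR$. As $\theta\to\infty$, $V'(\theta)$ is a positive multiple of $(\frac14+o(1))\theta^{-3}-(1+o(1))\theta e^{-\theta}$. So even exact PG collapses from every large initial point.
\end{remark}

The next three sections prove the three theorems in turn.

\section{Stability with arbitrary features}
Far from the origin, frequent actions move $\theta$ almost entirely within a subspace spanned by feature differences. Rare actions receive a large logarithmic reward and move $\theta$ toward that subspace. We build a Lyapunov function from the distances to all such subspaces.

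\subsection{Helpful lemmas}
Let $\cE$ be the finite family of proper subspaces of $\RR^d$ spanned by subsets of $\cV$, including $\{0\}$. Define
\begin{gather*}
\omega=\min\{\dist(v,E):E\in\cE,\ v\in\cV\setminus E\}\in(0,1],\qquad \delta_k=(\omega^2/100)^{d-k}\quad(0\le k\le d),\\
N_E(\theta)=\sqrt{1+\delta_{\dim E}}\ \dist(\theta,E),\qquad N(\theta)=\max_{E\in\cE}N_E(\theta).
\end{gather*}
Each $N_E$ is convex and $2$-Lipschitz, and $\norm\theta\le N(\theta)\le2\norm\theta$. Call $E$ \emph{dominant} at $\theta$ if $(1+\delta_0)N_E(\theta)^2\ge N(\theta)^2$. Put $\zeta=\sqrt{\delta_0}$.

\begin{lemma}\label{lem:geometry}
Let $E$ be dominant at $\theta\ne0$, and let $p$ be the projection of $\theta$ onto $E^\perp$. Then $\norm p\ge\norm\theta/2$. Moreover, every $v\in\cV\setminus E$ with $\inner\theta v\ge0$ satisfies $\min\{\inner\theta v,\inner pv\}\ge\zeta\norm\theta$.
\end{lemma}
\begin{proof}
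Let $k=\dim E$. Dominance gives $N(\theta)^2\le(1+\delta_0)(1+\delta_k)\norm p^2$. Comparison with the subspace $\{0\}$ yields $\norm{\theta-p}^2\le\delta_k\norm p^2$, which implies the first claim.

For $v\in\cV\setminus E$, let $E_v=E+\RR v$. Then
\[
\norm p^2-\frac{\inner pv^2}{\dist(v,E)^2}=\dist(\theta,E_v)^2\le\frac{N(\theta)^2}{1+\delta_{k+1}}\le\frac{1+3\delta_k}{1+\delta_{k+1}}\norm p^2 ,
\]
also when $E_v=\RR^d$. Hence $\inner pv^2\ge\frac12\omega^2(\delta_{k+1}-3\delta_k)\norm p^2\ge36\delta_k\norm p^2$. On the other hand, $|\inner{\theta-p}{v}|\le\sqrt{\delta_k}\norm p$. So $\inner\theta v$ and $\inner pv$ have the same sign, and both have absolute value at least $5\sqrt{\delta_k}\norm p\ge\zeta\norm\theta$.
\end{proof}

\begin{lemma}\label{lem:drift}
There are $a_0,\eta_*,R>0$ and $\kappa_0\ge2$ with the following property. If $\kappa\ge\kappa_0$ and $\kappa\eta\le\eta_*$, then $U=\sum_{E\in\cE}e^{\kappa N_E}$ satisfies, for one update with step $\eta$ and any batch size,
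\begin{align}
\EE U(\theta')&\le(1+C\kappa\eta)U(\theta)&&\text{for all }\theta,\label{eq:drift1}\\
\EE U(\theta')&\le U(\theta)-a_0\kappa\eta\,U(\theta)^{1-1/\kappa}&&\text{if }\norm\theta\ge R .\label{eq:drift2}
\end{align}
\end{lemma}
\begin{proof}
Since $U$ is convex, it suffices to treat batch size one. Then $\theta'=\theta+\ell\psi$, where $\ell=\eta HG$ and $\psi=\sum_b\pi_\theta(b|s)(\phi(s,a)-\phi(s,b))$ has norm at most one. By Lemma~\ref{lem:moments}, there is $C_1$ such that for all small $\eta_*$,
\[
H\,\EE[Ge^{4\eta_*HG}\mid s]\le C_1,\qquad H\,\EE[\hat Qe^{4\eta_*H\hat Q}\mid s,a]\le C_1 .
\]
Let $X_E=e^{\kappa(N_E(\theta')-N_E(\theta))}$. The inequality $e^x-1\le xe^x$ gives $\EE X_E\le1+2C_1\kappa\eta$, which proves \eqref{eq:drift1}.

Put $K=6C_1+2$. Take $R$ large and $\eta_*$ small enough that
\[
|\cA|e^{-\zeta R}\le\frac\zeta2,\qquad R\ge\max\Big\{\frac{4K}{H\lambda\zeta^2},\frac8\zeta,\log|\cA|\Big\},\qquad \eta_*\le\min\Big\{\frac1K,\frac{\zeta}{16H\lambda}\Big\}.
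\]
Let $\norm\theta\ge R$ and let $E$ be dominant. Write $\Pi$ for the projection onto $E^\perp$ and $p=\Pi\theta$. Condition on $s$, and let $a^*$ be a most likely action at $s$. Call an action $a$ \emph{far} if $\phi(s,a^*)-\phi(s,a)\notin E$, and let $m_s$ be the total probability of the far actions. By Lemma~\ref{lem:geometry}, each far action has probability at most $e^{-\zeta\norm\theta}$, so $m_s\le\zeta/2$. Also,
\begin{equation}\label{eq:score}
\norm{\Pi\psi-\Pi(\phi(s,a)-\phi(s,a^*))}\le m_s .
\end{equation}

If $a$ is not far, then $\norm{\Pi\psi}\le m_s$. Thus these actions contribute at most $\EE[e^{2\kappa\ell m_s}-1\mid s]\le2C_1\kappa\eta m_s$ to $\EE[X_E-1\mid s]$.

If $a$ is far, then \eqref{eq:score} and Lemma~\ref{lem:geometry} give $\inner p\psi\le-\zeta\norm p/2$. Moreover, $G\ge\lambda\zeta\norm\theta$ because $\hat Q\ge0$. There are two cases.
\begin{itemize}
\item Suppose $\ell\le\zeta\norm p/2$. Then $\norm{p+\ell\Pi\psi}^2\le\norm p^2-\zeta\ell\norm p/2$. So $N_E$ decreases by at least $\zeta\ell/4\ge K\eta$, and $X_E\le1-K\kappa\eta/2$.
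\item Suppose $\ell>\zeta\norm p/2\ge\zeta\norm\theta/4$. We have $-\eta H\lambda\log\pi_\theta(a|s)\le2\eta H\lambda\norm\theta\le\ell/2$, so $\eta H\hat Q\ge\ell/2\ge1$. Hence $X_E\le e^{2\kappa\ell}\le\eta H\hat Q\,e^{4\kappa\eta H\hat Q}$.
\end{itemize}
Therefore $\EE[X_E\mid s,a]\le1-K\kappa\eta/2+C_1\eta\le1-(2C_1+1)\kappa\eta$ for far actions. Combining both kinds of actions gives
\[
\EE[X_E\mid s]\le1-\kappa\eta m_s .
\]

Since $E$ is proper and $\cV$ spans $\RR^d$, some state has a far action. So $\EE X_E\le1-c'\kappa\eta e^{-N(\theta)}$ for every dominant $E$, where $c'=\min_s\rho(s)/(H|\cA|)$. Choose $\kappa_0$ so that $\kappa/\sqrt{1+\delta_0}\le\kappa-2$ for $\kappa\ge\kappa_0$. Every non-dominant term of $U(\theta)$ is then at most $e^{(\kappa-2)N(\theta)}$. The largest term is dominant, so
\[
\EE U(\theta')-U(\theta)\le-\kappa\eta\,e^{(\kappa-1)N(\theta)}\big(c'-2C_1|\cE|e^{-R}\big).
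\]
Enlarge $R$ until the bracket is at least $c'/2$. Since $U\le|\cE|e^{\kappa N}$, we obtain \eqref{eq:drift2} with $a_0=c'/(2|\cE|)$.
\end{proof}

The proof does not use the unbiasedness of $\hat Q$. It applies equally to any nonnegative critic with a uniform exponential moment.

\subsection{Proof of Theorem~\ref{thm:linear}}
(a) Take $\kappa=\max\{\kappa_0,k+2\}$ and $\eta_0=\min\{\eta_*/\kappa,1/a_0\}$. Since $U$ is bounded on the ball of radius $R$, Lemma~\ref{lem:drift} gives the hypothesis of Lemma~\ref{lem:tail} for $U(\theta_t)$. As $U(\theta)\ge e^{\kappa\norm\theta}$, we get $\PP(e^{\norm{\theta_t}}\ge x)=\mathcal O(x^{-k-1})$ uniformly in $t$. This proves the moment bound, and Fatou's lemma excludes collapse.

(b) We first bound excursions. Let $R_1\ge R$ and $\norm{\theta_j}\le R_1$. Suppose that $\kappa\ge\kappa_0$ and $\kappa\eta_t\le\eta_*$ for $t\ge j$. By \eqref{eq:drift1}, $\EE_jU(\theta_{j+1})\le Ce^{2\kappa R_1}$. By \eqref{eq:drift2}, $U(\theta_t)$ is a supermartingale from time $j+1$ until the norm is again at most $R_1$. The maximal inequality gives, conditionally on the history at time $j$,
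\begin{equation}\label{eq:excursion}
\PP(\text{the norm reaches $2R_1+1$ before this return})\le Ce^{-\kappa}.
\end{equation}

Now let $\eta_t\log t\to0$. For $\kappa=\kappa_0$ and large $t$, the nonnegative process $U(\theta_t)$ has drift at most $-a_0\eta_t$ outside the ball of radius $R$. Since $T_t\to\infty$, the iterates visit this ball infinitely often almost surely. Apply \eqref{eq:excursion} with $R_1=R$ and $\kappa=\kappa_j=\eta_*/\sup_{t\ge j}\eta_t$. Since $\kappa_j/\log j\to\infty$, the Borel--Cantelli lemma gives $\limsup\norm{\theta_t}\le2R+1$.

The function $V$ is real analytic, so it has finitely many critical values on each compact set \cite{soucek}. Lemma~\ref{lem:stationary} therefore applies and gives $\nabla V(\theta_t)\to0$.

(c) Under Assumption~\ref{ass:real},
\[
\nabla V(\theta)=H\sum_sd^{\pi_\theta}(s)\operatorname{Cov}_{a\sim\pi_\theta(\cdot|s)}\big(\phi(s,a)\big)\,(w_\theta-\lambda\theta).
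\]
The matrix acting on $w_\theta-\lambda\theta$ is continuous in $\theta$, and it is positive definite because $\cV$ spans $\RR^d$. The soft Bellman residual at $s$ is $\lambda\log\sum_a\pi_\theta(a|s)e^{A^{\pi_\theta}(s,a)/\lambda}$. Here $A^{\pi_\theta}(s,\cdot)$ has mean zero and range at most $\norm{w_\theta-\lambda\theta}$. Hoeffding's lemma and the contraction property give $D(\theta)\le H\norm{w_\theta-\lambda\theta}^2/(8\lambda)$. Thus on each ball there is $\mu>0$ with $\norm{\nabla V}^2\ge\mu D$. Together with (b), this proves almost sure convergence to $\pi^*$.

For the rate, let $R_1=\max\{R,\norm{\theta_1}\}$, take $\mu$ for the ball of radius $2R_1+1$, and set $\eta=2\log n/(\mu n)$. Let $D_t$ equal $D(\theta_t)$ until the first exit from this ball, and zero from then on. For large $n$, smoothness gives $\EE D_{t+1}\le(1-\mu\eta/2)\EE D_t+C\eta^2$, so $\EE D_{n+1}=\mathcal O(\log n/n)$. By \eqref{eq:excursion}, an exit occurs by time $n+1$ with probability at most $Cne^{-\eta_*/\eta}$. Since $D$ is bounded, the claim follows. \qed

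\section{Global convergence below the noise threshold}
We first show that the policy converges to the optimal policy on some support. If that support omits an action, we construct a function that tracks the logarithm of the omitted probability and is insensitive, to first order, to fluctuations of the other logits.

\subsection{Helpful lemmas}
For nonempty action sets $F=(F_s)_{s\in\mathcal S}$, let $\pi^F$ be the optimal regularized policy of the MDP restricted to these actions.

\begin{lemma}\label{lem:face}
Under the hypotheses of Theorem~\ref{thm:regular}, almost surely on $\{\liminf\sigma(\theta_t)>0\}$, we have $\theta_{t+1}-\theta_t\to0$ and $\pi_t\to\pi^F$ for some $F$.
\end{lemma}
\begin{proof}
Consider a subsequence along which $\nabla V(\theta_t)\to0$ and $\pi_t\to\pi$, and let $F$ be the support of $\pi$. The derivatives \eqref{eq:grad} sum to zero at each state, so the lower bound on $\sigma$ forces them all to tend to zero. Hence $A^\pi=0$ on $F$. This is the soft Bellman equation of the restricted MDP, so $\pi=\pi^F$.

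There are finitely many $F$, so Lemma~\ref{lem:stationary} applies. All limit points of $\pi_t$ then belong to a finite set, and $\pi_{t+1}-\pi_t\to0$. Thus $\pi_t$ converges.
\end{proof}

Fix $F$ that omits at least one action, and take reference actions $a_s\in F_s$. Split the logit gaps into two vectors:
\[
u_{s,a}=\log\frac{\pi_\theta(a|s)}{\pi_\theta(a_s|s)}-\log\frac{\pi^F(a|s)}{\pi^F(a_s|s)}\quad(a\in F_s\setminus\{a_s\}),\qquad
y_{s,a}=\log\frac{\pi_\theta(a_s|s)}{\pi_\theta(a|s)}\quad(a\notin F_s).
\]
The vector $u$ may be empty. Convergence to $\pi^F$ means $u\to0$ and $\min y\to\infty$. For $\mu>0$, define
\[
m(\theta)=\lambda H\sum_s\sum_{a\notin F_s}d^{\pi^F}(s)\,\pi^F(a_s|s)\,y_{s,a}e^{-y_{s,a}},\qquad
\Omega=\{\theta:\norm u<1,\ \min y>1,\ \sigma(\theta)>\mu\}.
\]

\begin{lemma}\label{lem:corrector}
There is a function $\Psi$ on $\Omega$ such that $\Psi-\log m$, $\nabla\Psi$ and $\nabla^2\Psi$ are bounded, and
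\[
\inner{\nabla\Psi}{\nabla V}\ge c\,m-C\norm{\nabla V}^2
\]
whenever $\theta\in\Omega$ and $\pi_\theta$ is close enough to $\pi^F$. The constants may depend on $F$ and $\mu$.
\end{lemma}
\begin{proof}
All asymptotic notation refers to $\pi=\pi_\theta\to\pi^F$ within $\Omega$. For $a\notin F_s$ we have $A^\pi(s,a)=\lambda y_{s,a}+\mathcal O(1)$. So \eqref{eq:grad} gives
\begin{equation}\label{eq:rare}
\nabla_yV=m\,\big(\nabla_y\log m+o(1)\big),\qquad\norm{\nabla_y\log m}_1\to1 .
\end{equation}
In particular, $m\le C\norm{\nabla V}$, where $\nabla$ without a subscript is taken in $\theta$.

For $a\in F_s$, \eqref{eq:grad} gives $|A^\pi(s,a)|\le C\norm{\nabla V}$. The residual of $V^\pi$ in the restricted soft Bellman equation is therefore
\[
\lambda\log\sum_{a\in F_s}\pi(a|s)e^{A^\pi(s,a)/\lambda}=\mathcal O(m+\norm{\nabla V})=\mathcal O(\norm{\nabla V}).
\]
By contraction, $V^\pi-V^{\pi^F}$ and $Q^\pi-Q^{\pi^F}$ are $\mathcal O(\norm{\nabla V})$. Since $\lambda\log\pi=Q^\pi-V^\pi-A^\pi$, it follows that
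\begin{equation}\label{eq:active}
\norm u\le C\norm{\nabla V}.
\end{equation}

Let $J_u,J_y$ be the Jacobians of $u,y$, and define
\[
b=\nabla\log m=J_y^\top\nabla_y\log m,\qquad h=(J_uJ_u^\top)^{-1}J_ub,\qquad\Psi=\log m-\inner hu .
\]
The derivatives of $\log m$ of orders one to three are bounded on $\Omega$. Hence $h$ and its first two derivatives are bounded, which proves the boundedness claims.

The vector $b_0=b-J_u^\top h$ satisfies $J_ub_0=0$. It is the image of $(-h,\nabla_y\log m)$ under the transposed Jacobian of $(u,y)$, so $\norm{b_0}\ge c$ near $\pi^F$. Finally, $\nabla\Psi=b_0+\mathcal O(\norm u)$, while \eqref{eq:rare} gives $\nabla V=J_u^\top\nabla_uV+m(b+o(1))$. Thus
\[
\inner{\nabla\Psi}{\nabla V}=m\big(\norm{b_0}^2+o(1)\big)+\mathcal O(\norm u\norm{\nabla V}),
\]
and \eqref{eq:active} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}
Since $\tau_t=o(1/T_t)$ and $\sum_{k\le t}\eta_k/T_k\le1+\log(T_t/T_1)$, we have $1+S_t=o(\log T_t)$. By Lemma~\ref{lem:moments} and \eqref{eq:chow}, each of the sums
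\[
\sum_{k\le t}\eta_k\inner{\nabla V(\theta_k)}{e_k},\qquad
\sum_{k\le t}\eta_k\mathbf 1_{\{\theta_k\in\Omega\}}\inner{\nabla\Psi(\theta_k)}{e_k},\qquad
\sum_{k\le t}\eta_k^2\norm{e_k}^2
\]
is almost surely $\mathcal O(1+S_t)$. For the last sum, we first subtract its compensator, which is at most $CS_t$. These bounds hold simultaneously for all $F$ and all rational $\mu>0$. For large $k$, smoothness gives
\[
V(\theta_{k+1})-V(\theta_k)\ge\tfrac12\eta_k\norm{\nabla V(\theta_k)}^2+\eta_k\inner{\nabla V(\theta_k)}{e_k}-L\eta_k^2\norm{e_k}^2 .
\]
As $V$ is bounded, $\sum_{k\le t}\eta_k\norm{\nabla V(\theta_k)}^2=\mathcal O(1+S_t)$ as well.

Fix a path on which these bounds and the conclusion of Lemma~\ref{lem:face} hold, with $\liminf\sigma(\theta_t)>2\mu$. Suppose that the limit $\pi^F$ omits an action. Then $m(\theta_t)\to0$. From some time $t_0$ on, the segments $[\theta_k,\theta_{k+1}]$ lie in $\Omega$ and Lemma~\ref{lem:corrector} applies at $\theta_k$. Taylor's formula gives
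\[
\Psi(\theta_{k+1})-\Psi(\theta_k)\ge c\eta_km(\theta_k)-C\eta_k\norm{\nabla V(\theta_k)}^2+\eta_k\inner{\nabla\Psi(\theta_k)}{e_k}-C\eta_k^2\norm{e_k}^2 .
\]
Summing, we obtain
\begin{equation}\label{eq:bootstrap}
\log m(\theta_{t+1})\ge c\sum_{k=t_0}^t\eta_km(\theta_k)-o(\log T_t).
\end{equation}
Dropping the sum shows that $m(\theta_t)\ge T_t^{-1/2}$ for all large $t$. The sum is therefore at least $\frac12\sqrt{T_t}$ for large $t$, and \eqref{eq:bootstrap} now gives $m(\theta_t)\to\infty$. This is a contradiction. Hence $F$ contains all actions, and $\pi^F=\pi^*$. \qed

\section{Collapse above the noise threshold}
In example \eqref{eq:example}, states 1 and 2 have the same curvature at their optimum but different gradient variances. We show that this difference moves $y$ upward by an amount of order $\eta\tau$ per update. Constants in this section do not depend on $\beta$ unless written $C_\beta$.

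\subsection{Helpful lemmas}
\begin{lemma}\label{lem:x}
For $i\in\{1,2\}$, $k\in\{2,6\}$, all small $\eta$ and every $\theta$,
\begin{equation}\label{eq:cosh}
\EE\cosh(kx_i')\le\cosh(kx_i)-\tfrac14\eta\,e^{(k-1)|x_i|}+C\eta .
\end{equation}
Consequently, $\sup_t\EE e^{4|x_i(t)|}\le Ce^{6|x_i(1)|}$ for every schedule with small steps.
\end{lemma}
\begin{proof}
By convexity we may take batch size one. If $|x_i|$ is bounded by a constant $R$, then \eqref{eq:cosh} follows from Lemma~\ref{lem:moments} by enlarging $C$. Let $x_i\ge R\ge1$; the case $x_i\le-R$ is symmetric.

Here $\chi$ and its derivatives vanish, so only samples at state $i$ move $x_i$. Action 2 has probability $\pi_-\in[e^{-x_i}/2,e^{-x_i}]$. Sampling action 1 increases $x_i$ by $\eta HG\pi_-$. Sampling action 2 decreases it by at least $\eta H\lambda R/2$, because then $G\ge\lambda x_i$. Thus
\[
\EE e^{k(x_i'-x_i)}\le1+\tfrac13\pi_-\big(C\eta-1+e^{-\eta H\lambda R}\big),
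\]
with $C$ independent of $R$. This is at most $1-\eta\pi_-$ if we first choose $R$ large and then $\eta$ small. Also, $\EE e^{-k(x_i'-x_i)}\le1+C\eta$. These two bounds give \eqref{eq:cosh}. The last claim follows from Lemma~\ref{lem:tail} with $U_t=\cosh(6x_i(t))$ and $\kappa=6$.
\end{proof}

\begin{lemma}\label{lem:engine}
For every small $\varepsilon>0$, there are $\eta_0,c_0,K>0$ and a smooth function $f$, bounded together with its derivatives, with the following property. Let
\[
\Phi(\theta)=y+f(x,y)-KW(x),\qquad W(x)=\sum_{i=1}^2\big(\cosh(2x_i)-1-2x_i^2\big)\ge0 .
\]
For every $\theta$, every $\eta\le\eta_0$ and every batch size $B$, with $\tau=\eta/B$,
\[
\EE\Phi(\theta')-\Phi(\theta)\ge c_0\eta\tau-C_\beta\,\eta\,e^{-\beta|y|/2}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Removing state 3.} Split $\hat g=\hat g^0+\hat g^3$, where $\hat g^3$ collects the samples at state 3. The vector $\hat g^3$ points along the $y$-axis, and $\EE\norm{\hat g^3}\le C\beta(1+\beta|y|)e^{-\beta|y|}$. Since $\partial_y\Phi$ will be bounded, it suffices to prove
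\begin{equation}\label{eq:goal}
\Delta:=\EE\Phi(\theta+\eta\hat g^0)-\Phi(\theta)\ge c_0\eta\tau .
\end{equation}
The mean of $\hat g^0$ is $\nabla V^0$, where $V^0$ is the contribution of states 1 and 2 to $V$. Write its covariance as $\Sigma(\theta)/B$. Both $V^0$ and $\Sigma$ are $2\pi$-periodic in $y$ and independent of $\beta$. The matrix $\Sigma$ is continuous: each value of the horizon $n$ contributes a finite sum of continuous functions to the moments, and the tail in $n$ is uniformly small by Lemma~\ref{lem:moments}. The noise bounds of that lemma hold for $\hat g^0$ by the same proof.

\textbf{Step 2: The drift at $x=0$.} Put $p=\sin y$ and $q=\cos y$. For $\norm x\le1/2$,
\[
\binom{z_1}{z_2}=J_0x,\qquad J_0=\begin{pmatrix}1&\varepsilon p\\ \varepsilon q&1\end{pmatrix},\qquad
M:=J_0^\top J_0=\begin{pmatrix}1+\varepsilon^2q^2&\varepsilon(p+q)\\ \varepsilon(p+q)&1+\varepsilon^2p^2\end{pmatrix}.
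\]
For $s=1,2$ we have $\partial V^0/\partial z_s=-\frac13\lambda Hz_s\pi(1|s)\pi(2|s)$. So, with $w=\lambda H/12$,
\begin{equation}\label{eq:local}
\nabla_xV^0=-wMx+\mathcal O(\norm x^3),\qquad\partial_yV^0=-\tfrac w2\,x^\top(\partial_yM)x+\mathcal O(\norm x^4).
\end{equation}
At $x=0$, a sample at state $s\in\{1,2\}$ has $G=(r(s,1)+\lambda\log2)\sum_{k=0}^n\gamma^{k/2}$ and score $\pm\frac12\nabla z_s$. Hence $\Sigma(0,y)$ vanishes outside its $x$-block, which equals
\[
\Sigma_0=J_0^\top\operatorname{diag}(v_1,v_2)J_0,\qquad v_s=\frac{H^2}{12}\big(r(s,1)+\lambda\log2\big)^2\,\EE\Big(\sum_{k=0}^n\gamma^{k/2}\Big)^2 .
\]
Note that $v_1>v_2$. Define
\[
P_0=\frac14\begin{pmatrix}\varepsilon^2(q^2-p^2+2pq)&\varepsilon(p-q)\\ \varepsilon(p-q)&\varepsilon^2(q^2-p^2-2pq)\end{pmatrix}.
\]
Direct multiplication gives, uniformly in $y$, that $MP_0+P_0M+\frac12\partial_yM=\mathcal O(\varepsilon^3)$ and
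\begin{align*}
\tr(P_0\Sigma_0)&=\frac{\varepsilon^2}4\big[v_1(q^2-p^2+2pq)+v_2(q^2-p^2-2pq)+2(p-q)(v_1p+v_2q)\big]+\mathcal O(\varepsilon^4)\\
&=\frac{\varepsilon^2}4(v_1-v_2)+\mathcal O(\varepsilon^4).
\end{align*}
The leading term is positive and does not depend on $y$. Let
\[
\nu=\frac{v_1-v_2}{8(v_1+v_2)},\qquad P=P_0-\nu\varepsilon^2I,\qquad c_0=\frac{\varepsilon^2(v_1-v_2)}{48},\qquad f=\chi(x)\,x^\top Px .
\]
For small $\varepsilon$ and all $y$,
\begin{equation}\label{eq:matrix}
MP+PM+\tfrac12\partial_yM\preceq-\nu\varepsilon^2I,\qquad\tr(P\Sigma_0)\ge3c_0 .
\end{equation}

\textbf{Step 3: The region $\norm x\le1$.} When $\varepsilon=0$, we have $\inner{\nabla W}{\nabla_xV^0}\le-c\norm x^4$ in this region. The perturbation changes $\nabla_xV^0$ by $\mathcal O(\varepsilon\norm x)$, and $\nabla W=\mathcal O(\norm x^3)$. So the same bound, with a smaller $c$, holds for small $\varepsilon$. Fix such an $\varepsilon$; constants may now depend on it.

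By \eqref{eq:local} and \eqref{eq:matrix}, $\inner{\nabla(y+f)}{\nabla V^0}\ge w\nu\varepsilon^2\norm x^2-C\norm x^4$ throughout the region. Choosing $K$ large therefore gives
\[
\inner{\nabla\Phi}{\nabla V^0}\ge w\nu\varepsilon^2\norm x^2 .
\]
The function $\frac12\tr(\nabla^2\Phi\,\Sigma)$ is continuous and periodic in $y$. At $x=0$ it equals $\tr(P\Sigma_0)\ge3c_0$. By compactness, it is at least $2c_0-C\norm x^2$.

Now expand $\Phi$ to second order. We have $\norm{\nabla V^0}\le C\norm x$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments}, the expected remainder is at most
\[
C\eta^3\,\EE\big[\norm{\hat g^0}^3e^{2\eta\norm{\hat g^0}}\big]\le C\eta^3\big(\norm x^3+B^{-3/2}\big).
\]
Using $\tau\le\eta$, we obtain
\[
\Delta\ge\eta\,(w\nu\varepsilon^2-C\eta)\norm x^2+\eta\tau\,(2c_0-C\eta).
\]
This proves \eqref{eq:goal} for small $\eta$.

\textbf{Step 4: The region $\norm x>1$.} Here $\hat g^0$ does not move $y$, and $f$ and $\nabla f$ vanish. The drift of $y+f$ is therefore at least $-C\eta^2$.

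Consider the $i$th summand of $W$. We have $\EE(x_i')^2\ge x_i^2+2\eta x_i\partial_{x_i}V^0\ge x_i^2-C\eta$. Together with \eqref{eq:cosh}, this shows that its drift is at most $-\eta$ when $|x_i|$ exceeds some constant $R'$. When $|x_i|\le R'$, Taylor's formula bounds its drift by $\eta\,\partial_{x_i}W\,\partial_{x_i}V^0+C\eta^2$. The first term is nonpositive, and it is at most $-c\eta$ if $|x_i|\ge1/2$. At least one coordinate has $|x_i|\ge1/2$. Hence $\Delta\ge c\eta-C\eta^2\ge c_0\eta\tau$ for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
Let $\norm{x(1)}\le j$ for an integer $j$, and let $M_t$ be the martingale with increments $\Phi(\theta_{t+1})-\EE_t\Phi(\theta_{t+1})$. We have $\norm{\nabla\Phi}\le Ce^{2\norm x_\infty}$. Comparing $\Phi(\theta_{t+1})$ with $\Phi(\theta_t+\eta_t\nabla V(\theta_t))$ and using Lemma~\ref{lem:moments}, we get
\[
\EE_t(M_t-M_{t-1})^2\le C_\beta\,\eta_t\tau_t\,e^{4\norm{x(t)}_\infty}.
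\]
An exponential moment is needed only for the $x$-component of $e_t$, so $\eta_0$ need not depend on $\beta$. By Lemma~\ref{lem:x}, inequality \eqref{eq:chow} applies to $M_t$ with a constant that depends on $j$ and $\beta$, but not on $y(1)$ or the schedule. Since $f$ is bounded and $W\ge0$, Lemma~\ref{lem:engine} gives
\begin{equation}\label{eq:y}
y(t+1)\ge y(1)-C_j+c_0S_t+M_t-C_\beta\sum_{k\le t}\eta_ke^{-\beta|y(k)|/2}.
\end{equation}

(a) For large $k$ we have $\eta_k/T_k\ge\frac12\log(T_k/T_{k-1})$. So the hypothesis implies $S_t\ge8(\beta c_0)^{-1}\log T_t-\mathcal O(1)$. Thus $S_t\to\infty$, and
\[
Z:=\sum_{k\ge1}\eta_ke^{-\beta c_0S_{k-1}/4}<\infty,
\]
because its terms are $\mathcal O(\eta_k/T_k^2)$. By \eqref{eq:chow}, there is $u=u(j,\beta,\delta)$ such that, with probability at least $1-\delta$, $M_t\ge-u-c_0S_t/2$ for all $t$. Suppose that
\begin{equation}\label{eq:start}
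y(1)\ge2(C_j+u+1),\qquad C_\beta Ze^{-\beta y(1)/4}\le1 .
\end{equation}
On this event we claim that
\begin{equation}\label{eq:escape}
y(t)\ge\big(y(1)+c_0S_{t-1}\big)/2\qquad\text{for all }t.
\end{equation}
This holds at $t=1$. If it holds up to time $t$, the last term of \eqref{eq:y} is at least $-1$, so it holds at time $t+1$. The stated bound follows from $\pi_t(2|3)\le e^{-\beta y(t)}$. For a constant schedule and $\beta=1$, we have $Z\le CB/\eta$, so $y(1)\ge4\log(B/\eta)+C(j,\delta)$ implies \eqref{eq:start}.

(b) The iterates now form a time-homogeneous Markov chain. Let $\mathcal K_j=\{\norm x\le j,\ y\ge-j\}$. We first show that, almost surely, some $\mathcal K_j$ is visited infinitely often.

Suppose that the complementary event has positive probability. The laws of $x(t)$ are tight by Lemma~\ref{lem:x}, so $y(t)\to-\infty$ in probability on that event. On the same event, the last sum in \eqref{eq:y} is then $o(t)$ in probability. Also $\EE M_t^2=\mathcal O(t)$ and $S_t=\eta\tau t$. So \eqref{eq:y} gives $y(t)\to+\infty$ in probability on that event, a contradiction.

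Let $\mathcal C=\{\liminf y(t)/t\ge c_0\eta\tau/2\}$, an event that is invariant under time shifts. By \eqref{eq:escape}, there is $Y_j$ such that $\mathcal C$ has probability at least $1/2$ from every point with $\norm x\le j$ and $y\ge Y_j$.

On $\mathcal K_j$, the probability that all $B$ samples select state 3 and action 1 is bounded below. Such an update leaves $x$ unchanged. It increases $y$ by at least $\eta\beta H\lambda\,\pi(2|3)\log(1/\pi(1|3))$, which is bounded below while $y\le Y_j$. A bounded number of these updates therefore reaches $y\ge Y_j$. Hence the probability of $\mathcal C$ is bounded below uniformly over initial points in $\mathcal K_j$.

It follows that $\limsup_t\EE_t\mathbf 1_{\mathcal C}>0$ almost surely. By L\'evy's zero--one law, $\PP(\mathcal C)=1$, so $\pi_t(2|3)\to0$ exponentially fast. The regularized value of state 3 then tends to zero, whereas its optimal value is at least $H\bar r$. Since $\rho(3)=1/3$, the bound on $D(\theta_t)$ follows. \qed

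\section{Conclusion}
Entropy regularization protects every log-linear policy from collapse under single-sample PG with small steps. For regular nonlinear policies, the guarantee holds when the noise level $\eta_t/B_t$ decays faster than the reciprocal of the elapsed time, and fails when it remains at least of that order. It remains to determine which commonly used network architectures produce a drift like that of Lemma~\ref{lem:engine}, and to obtain finite-time bounds in the setting of Theorem~\ref{thm:regular}.

\appendices
\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:moments}}
Let $(s_0,a_0)=(s,a)$, continue the rollout indefinitely, and put $\ell_k=r(s_k,a_k)-\lambda\log\pi(a_k|s_k)\ge0$. Then
\[
\EE[e^{\ell_k/(2\lambda)}\mid s_k]\le e^{\bar r/(2\lambda)}\sum_a\sqrt{\pi(a|s_k)}\le e^{\bar r/(2\lambda)}\sqrt{|\cA|}.
\]
We have $0\le G\le\sum_{k\ge0}\gamma^{k/2}\ell_k$. Jensen's inequality with weights $(1-\sqrt\gamma)\gamma^{k/2}$ gives the bound for $G$, with $\alpha=(1-\sqrt\gamma)/(2\lambda)$. Replacing $\ell_0$ by $r(s,a)$ gives the bound for $\hat Q$.

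For a smooth parameterization, $\norm g\le CG$. So $e_t$ is the mean of $B_t$ conditionally independent centered vectors with a uniform exponential moment. The first noise bound follows from Jensen's inequality, and the second from the Marcinkiewicz--Zygmund inequality. For the third, apply $e^x\le1+x+x^2e^{|x|}$ to each summand and use independence. \qed

\subsection{Proof of Lemma~\ref{lem:stationary}}
Consider the blocks $I_n=\{t:n<T_t\le n+1\}$. On a nonempty block, $\sum_{t\in I_n}\eta_t$ is bounded and $\bar\tau_n=\max_{t\in I_n}\tau_t=o(1/\log n)$. Apply the exponential martingale inequality to each coordinate, using Lemma~\ref{lem:moments}. For small $\delta>0$, the probability that a partial sum of $\eta_te_t$ within $I_n$ has norm above $\delta$ is at most $Ce^{-c\delta^2/\bar\tau_n}$. These probabilities are summable.

Put $h=1/(2L)$, and let $t^+$ be the largest $j$ with $\sum_{k=t}^{j-1}\eta_k\le h$. For large $t$, this sum is at least $h/2$ at $j=t^+$. The window $[t,t^+)$ meets a bounded number of blocks. By the Borel--Cantelli lemma, almost surely
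\[
w_t:=\max_{t\le j\le t^+}\Big\lVert\sum_{k=t}^{j-1}\eta_ke_k\Big\rVert\to0 .
\]

Let $\bar\theta_j$ be the exact PG iterates started at $\theta_t$, with the same steps. The largest distance $\Delta$ between $\theta_j$ and $\bar\theta_j$ on the window satisfies $\Delta\le w_t+hL\Delta$, so $\Delta\le2w_t$. On the window,
\[
\norm{\nabla V(\bar\theta_j)}\ge\norm{\nabla V(\theta_t)}\prod_{k=t}^{j-1}(1-L\eta_k)\ge\tfrac12\norm{\nabla V(\theta_t)},
\]
and each exact step gains at least $\frac12\eta_j\norm{\nabla V(\bar\theta_j)}^2$. Since $V$ is Lipschitz, we obtain
\begin{equation}\label{eq:window}
\min_{t\le j\le t^+}V(\theta_j)\ge V(\theta_t)-o(1),\qquad V(\theta_{t^+})\ge V(\theta_t)+\tfrac h{16}\norm{\nabla V(\theta_t)}^2-o(1).
\end{equation}

Suppose that $\mathcal Z$ is finite and $V(\theta_t)$ does not converge. Choose a nondegenerate interval $[a,b]$ that avoids $\mathcal Z$ and lies strictly between the lower and upper limits of $V(\theta_t)$. For large $t$, the gradient is bounded away from zero whenever $V(\theta_t)\in[a,b]$. So by \eqref{eq:window}, for large $t$, $V(\theta_t)\ge(a+b)/2$ implies that $V(\theta_{t^+})\ge(a+b)/2$ and that $V\ge a$ throughout the window. Iterating gives $\liminf V(\theta_t)\ge a$, a contradiction.

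Hence $V(\theta_t)$ converges, and \eqref{eq:window} gives $\nabla V(\theta_t)\to0$. Since $\eta_t\norm{e_t}\le w_t$ for large $t$, we also have $\theta_{t+1}-\theta_t\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}
Fix $t$. For $j\le t$, let $x_j=x+a\sum_{k=j}^{t-1}\eta_k$ and $Y_j=\min\{1,U_j/x_j^\kappa\}$. If $j<t$ and $U_j<x_j^\kappa$, then $U_j^{1-1/\kappa}\ge U_j/x_j$, and Bernoulli's inequality gives
\[
\EE_jU_{j+1}\le U_j(1-\kappa a\eta_j/x_j)+b\eta_j\le U_j(x_{j+1}/x_j)^\kappa+b\eta_j .
\]
Thus $\EE_jY_{j+1}\le Y_j+b\eta_jx_{j+1}^{-\kappa}$. This also holds when $Y_j=1$. Since $x_j\le2x_{j+1}$,
\[
\PP(U_t\ge x^\kappa)\le\EE Y_t\le U_1x^{-\kappa}+2^\kappa b\sum_{j<t}\eta_jx_j^{-\kappa}\le U_1x^{-\kappa}+\frac{2^\kappa b}{a}\int_x^\infty v^{-\kappa}\,dv ,
\]
which implies the claim. \qed

\end{document}
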